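\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype,enumitem,natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Conservative Structure at the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the edge of stability, the iterates of a gradient method oscillate much as a conservative system does. With one Hessian eigenvalue at the threshold, the oscillation does have a conserved energy to leading order. We determine what survives when any number of eigenvalues are at the threshold, for gradient descent, heavy ball and Nesterov momentum in a sharp valley under progressive sharpening. The answer depends on the covariance $\Sigma$ of the central flow and on the Gram operator $\G$ of the third derivatives of the loss. The leading-order dynamics preserves a Gibbs measure, subject to a weak growth condition, if and only if $\G$ commutes with $U\mapsto\Sigma^{-1}U+U\Sigma^{-1}$. It then preserves an explicit Gaussian. It has a conserved energy built from rational functions and logarithms if and only if $\Sigma$ and $\G$ are both rotation invariant. Both conditions fail generically once two eigenvalues are at the threshold, and for an open set of parameters the oscillations are attracted to a limit cycle.
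\end{abstract}

\section{Introduction}

When a neural network is trained by full-batch gradient descent, its sharpness usually climbs to the stability threshold of the optimizer and stays near it \citep{cohen2021}. From then on the iterates cross the valley at every step. The amplitude of this motion rises and falls, trading off against the sharpness in the way that kinetic and potential energy trade off in a pendulum.

\citet{regis2026} asked for a precise form of this resemblance to conservative mechanics. He showed that the edge coupling of \citet{litman2026}, extended to momentum methods, is a two-period Verlet action. This identifies the period-two orbits of the optimizer with those of a symplectic integrator. It leaves open whether the \emph{motion} of the oscillations is conservative. With one eigenvalue at the threshold it is: to leading order, the amplitude and the sharpness form a planar system with a conserved energy \citep{damian2023}. In practice, however, several eigenvalues sit at the threshold together \citep{cohen2025}, and the oscillation changes its direction as well as its size.

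Here we treat any number of eigenvalues. A conservative system has two signatures, an invariant volume and a conserved energy. For each we give a necessary and sufficient condition. Let $\sigma_1,\dots,\sigma_k$ be the variances that the central flow assigns to the sharp directions, and let $H_{ij}$ be the entries of the Hessian in those directions. An invariant Gibbs measure exists exactly when
\begin{equation}\label{eq:resonance}
\nabla H_{ij}\cdot\nabla H_{lm}=0\qquad\text{whenever}\qquad \frac1{\sigma_i}+\frac1{\sigma_j}\neq\frac1{\sigma_l}+\frac1{\sigma_m},
\end{equation}
with gradients taken along the valley. The condition is empty for $k=1$ and fails generically for $k\ge2$. It holds for every choice of variances in some natural models, including a class of two-layer linear networks.

The hard direction is necessity, because the unknown density is not assumed to have any particular form. We compare its values along chains of small loss spikes, one family for each eigenvalue. These chains force its logarithm to be quadratic at large scales, and the area swept out by a spike then forces \eqref{eq:resonance}.

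\subsection{Contributions}

We establish the following.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item A classification of the edges that have an invariant Gibbs measure (Section~\ref{sec:gibbs}).
\item A classification of the edges that have an elementary conserved energy (Section~\ref{sec:energy}).
\item An open set of edges with an attracting limit cycle (Section~\ref{sec:attractor}).
\item The corresponding statements for the discrete iterates (Section~\ref{sec:iterates}).
\end{itemize}

\section{Related Work}

\textbf{Edge of stability.} \citet{damian2023} derived the self-stabilization equations for one eigenvalue and found their conserved energy. \citet{cohen2025} modeled several eigenvalues by replacing the oscillation with a covariance matrix, which leads to the central flow. The closest work to ours is that of \citet{berthier2026}, whose sharp-valley scaling we use. By a formal multiple-scales expansion, he derived the self-stabilization system for several eigenvalues, explained why its fluctuations persist, and computed the slow drift of the energy for one eigenvalue. \citet{triggiano2026} used the one-eigenvalue energy to prove an averaging principle for gradient descent. \citet{regischewi2026} obtained rod flow as descent--ascent on the edge coupling. The flow that we study is therefore known. To our knowledge, its invariant measures and conserved quantities have not been classified for any $k\geq2$.

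\textbf{Thermostats and first integrals.} When $\Sigma$ is a multiple of the identity, the flow is a matrix version of the thermostat of \citet{nose1984} and \citet{hoover1985}, and the invariance of the Gaussian is Hoover's computation. The case in which $\G$ is also a multiple of the identity appears as a model of anti-Hebbian learning in \citet{magnasco2009}. Attractors of time-reversible thermostats have been found numerically, for example by \citet{sprott2014}. The determinant in Section~\ref{sec:energy} is familiar from the Toda lattice \citep{moser1975}. The reduction of elementary first integrals to invariant algebraic hypersurfaces goes back to Darboux; see \citet{prelle1983}.

\section{The Self-Stabilization Flow}

This section fixes the setting and extracts the flow that governs the oscillations.

\subsection{Recap of the Edge Coupling}

For a step size $\eta>0$ and a momentum $\beta\in[0,1)$, heavy ball is the map $T$ given by
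\[
m_{t+1}=\beta m_t-\nabla L(w_t),\qquad w_{t+1}=w_t+\eta m_{t+1}.
\]
Gradient descent is the case $\beta=0$. With $\kappa=(1+\beta)/\eta$, the stability threshold is $2\kappa$. In terms of the midpoint $\bar w$ and half-displacement $\delta$ of two consecutive iterates, the edge coupling is
\[
\Psi(\bar w,\delta)=L(\bar w+\delta)+L(\bar w-\delta)-2\kappa\|\delta\|^2 .
\]
Its critical points are the orbits of period one and two \citep{litman2026,regis2026}.

\subsection{Sharp Valleys}

Let $L=L_0+\eps^2L_1$, where $L_0$ and $L_1$ are smooth near $0\in\R^d$ and $\eps$ is small. We assume that $H=\nabla^2L_0(0)$ satisfies $0\preceq H\preceq2\kappa I$, and that $L_0$ has a manifold of critical points through $0$ with tangent space $F=\ker H$. This manifold is the valley. The sharp space is $E=\ker(H-2\kappa I)\cong\R^k$.

Let $\Sy$ be the space of symmetric operators on $E$, with $\langle U,V\rangle=\tr UV$. Writing $\Pi$ for orthogonal projections, define
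\[
B:F\to\Sy,\quad By=\nabla^3L_0(0)[y,\cdot,\cdot]\big|_{E\times E},\qquad\qquad a=-\Pi_F\nabla L_1(0).
\]
For $x\in E$ and $y\in F$, a Taylor expansion gives
\[
\tfrac12\Psi(\eps y,\sqrt2\,\eps x)=L(0)+\eps^3\bigl(x^\top(By)x-a\cdot y\bigr)+O(\eps^4).
\]
Ascent in $\delta$ and descent in $\bar w$ on the cubic term is the vector field
\[
X(x,y)=\bigl((By)x,\ a-B^*(xx^\top)\bigr).
\]
The iterates follow this field. Put $\nu=\eta/(1-\beta)$, $\iota(x,y)=(-x,y)$ and $\langle p\rangle=1+\|p\|$.

\begin{proposition}\label{prop:reduction}
There are $r_0,C>0$ such that, for small $\eps$, the map $T$ has a locally invariant manifold $\mathcal W_\eps$ with coordinates $p=(x,y)$, $\|p\|<r_0/\eps$, in which $w=\eps(\sqrt2x+y)+O(\eps^2\langle p\rangle^2)$ and
\begin{equation}\label{eq:euler}
\iota T(p)=p+\nu\eps X(p)+e(p),\qquad \|e(p)\|+\langle p\rangle\|De(p)\|\le C\eps^2\langle p\rangle^3 .
\end{equation}
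While an orbit stays in a fixed neighborhood of the origin, it approaches $\mathcal W_\eps$ at a geometric rate independent of $\eps$.
\end{proposition}

This is a center manifold computation, given in Appendix~\ref{app:reduction}.

\subsection{Reduction to the Sharp Block}

Set $Y=By$. The top $k$ eigenvalues of the Hessian at the midpoint are those of $2\kappa I+\eps Y$, up to $O(\eps^2)$. The pair $(x,Y)$ obeys the closed system
\begin{equation}\label{eq:flow}
\dot x=Yx,\qquad \dot Y=A-\G(xx^\top),\qquad\text{where } A=Ba,\quad \G=BB^* .
\end{equation}
We call \eqref{eq:flow} the \emph{self-stabilization flow}, denote its time by $\tau$, and call the pair $(\G,A)$ an \emph{edge}. Throughout the paper we assume
\begin{equation}\label{eq:assume}
\G\succ0,\qquad A\succ0,\qquad \Sigma\coloneqq\G^{-1}A\succ0 .
\end{equation}
The first condition says that $B$ is onto, which is generic when $\dim F\ge k(k+1)/2$. The second is progressive sharpening: without oscillations, all $k$ eigenvalues would rise. The third says that the central flow oscillates in all $k$ directions. Its covariance is then $2\eps^2\Sigma$. Every pair $(\G,A)$ satisfying \eqref{eq:assume} comes from a loss, namely $L_0(u,v)=\frac12u^\top(2\kappa I+Bv)u$ and $L_1=-a\cdot v$ on $E\times\Sy$, with $B=\G^{1/2}$ and $a=B^{-1}A$.

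The function $\frac12\|x\|^2+\frac12\langle Y,\G^{-1}Y\rangle$ has derivative $\langle Y,\Sigma\rangle$ along \eqref{eq:flow}, so solutions exist for all time. The flow commutes with $x\mapsto-x$ and is reversed by $Y\mapsto-Y$.

\subsection{Nesterov Momentum}

Nesterov momentum, at its own threshold, gives \eqref{eq:flow} with $\G$ and $A$ multiplied by a common positive constant. This changes none of the criteria below. The computation is in Appendix~\ref{app:nesterov}.

\section{Gibbs Measures}\label{sec:gibbs}

We first ask whether the flow has a Liouville theorem.

\subsection{The Balance Condition}

The divergence of \eqref{eq:flow} is $\tr Y$. For continuous $\Hc$, the measure $e^{-\Hc}dx\,dY$ is therefore invariant if and only if every solution satisfies
\begin{equation}\label{eq:cocycle}
\Hc(x(\tau),Y(\tau))-\Hc(x(0),Y(0))=\int_0^\tau\tr Y .
\end{equation}
We call $\Hc$ \emph{tempered} if it is Lipschitz on the ball of radius $R$ with a constant $e^{o(R^2)}$. This includes every function whose gradient grows at most exponentially. We do not require the measure to be finite.

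For $K\in\Sy$, let $J_K(U)=\frac12(KU+UK)$. We call the edge \emph{balanced} if $\G$ commutes with $J_{\Sigma^{-1}}$. In an eigenbasis of $\Sigma$, the operator $J_{\Sigma^{-1}}$ multiplies the $(i,j)$ entry by $\frac12(\sigma_i^{-1}+\sigma_j^{-1})$. So balance is condition \eqref{eq:resonance}.

\begin{theorem}\label{thm:gibbs}
Assume \eqref{eq:assume}. The self-stabilization flow preserves a measure $e^{-\Hc}dx\,dY$ with $\Hc$ tempered if and only if the edge is balanced. In that case it preserves the Gaussian measure with
\begin{equation}\label{eq:gauss}
\Hc_*(x,Y)=\tfrac12x^\top\Sigma^{-1}x+\tfrac12\bigl\langle Y,\G^{-1}J_{\Sigma^{-1}}Y\bigr\rangle .
\end{equation}
\end{theorem}

Under this measure, $x$ is Gaussian with covariance $\Sigma$ and is independent of the Hessian. By Poincar\'e's theorem, almost every orbit of a balanced edge is recurrent. For $k\ge2$, balance is a nontrivial algebraic condition on $(\G,\Sigma)$, so it fails on an open set of full measure.

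Sufficiency takes one line. If the edge is balanced, then $\G^{-1}J_{\Sigma^{-1}}$ is self-adjoint and positive definite, and
\[
\dot\Hc_*=x^\top\Sigma^{-1}Yx+\bigl\langle J_{\Sigma^{-1}}Y,\ \Sigma-xx^\top\bigr\rangle=\tr Y .
\]
The rest of this section proves necessity. Every edge with $k=1$ is balanced, so let $k\geq2$. Fix a tempered solution $\Hc$ of \eqref{eq:cocycle}, and put $h(Y)=\Hc(0,Y)$.

\subsection{Flights and Bursts}

We study $h$ at large scales. Say that there is a \emph{move} from $Y$ to $Y'$ of \emph{cost} $c$ if, for all sequences $R_n\to\infty$ and $Y_n\to Y$, there is a sequence $Y_n'\to Y'$ with
\[
R_n^{-2}\bigl[h(R_nY_n')-h(R_nY_n)\bigr]\to c .
\]
Moves can be concatenated, and their costs add. By a diagonal argument, the pairs $(Y',c)$ that can be reached from a given $Y$ form a closed set.

The first kind of move is a \emph{flight}. The curve $(0,Y+\tau A)$ solves \eqref{eq:flow}. So by \eqref{eq:cocycle}, for every $\tau\in\R$ there is a move
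\begin{equation}\label{eq:flight}
\text{from } Y\text{ to }Y+\tau A\text{ of cost }\tau\tr Y+\tfrac12\tau^2\tr A .
\end{equation}

The second kind is a \emph{burst}. One eigenvalue is slightly above the threshold, and the oscillation grows, pushes it below the threshold, and dies out. At large scales the drive $A$ is negligible during a burst.

\begin{lemma}\label{lem:burst}
Let $Y_*\in\Sy$ have kernel $\R u$, with $\|u\|=1$. For $Y$ near $Y_*$, let $\lambda$ be its eigenvalue near $0$ and let $Q$ be the corresponding rank-one projection. If $\lambda\ne0$, then \eqref{eq:flow} with $A$ replaced by $0$ has a solution whose limits as $\tau\to\pm\infty$ are $(0,Y)$ and a point $(0,\phi(Y))$, in some order. These solutions can be chosen so that the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item The map $\phi$ is a local $C^1$ diffeomorphism, and $\phi(Y)=Y-2\lambda\,\G Q/\langle Q,\G Q\rangle+O(\lambda^2)$.
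\item There is a move from $Y$ to $\phi(Y)$ of cost $0$.
\item If $\Omega$ is skew-symmetric and $\int x^\top\Omega\dot x\,d\tau=0$ along all these solutions, then $u^\top\Omega\,Y_*^{+}\,\G(uu^\top)u=0$, where $Y_*^+$ is the pseudoinverse.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:burst}. It is the only place where the growth condition is used. The other eigenvalues of $Y_*$ may have either sign.

We now combine the two kinds of move. Since $A\succ0$, every $Y$ has generalized eigenvalues $\mu_1\le\dots\le\mu_k$ and eigenvectors $v_i$ with
\[
Yv_i=\mu_iAv_i,\qquad v_i^\top Av_j=\delta_{ij}.
\]
Let $\Uc$ be the open set on which the $\mu_i$ are distinct. On $\Uc$, the matrices $G_i(Y)=\G(v_iv_i^\top)$ are smooth in $Y$.

\begin{lemma}\label{lem:steer}
Let $Y(s)$, $0\le s\le s_1$, be a curve in $\Uc$ that solves $dY/ds=\sum_i\alpha_i(s,Y)G_i(Y)$ with smooth coefficients $\alpha_i$. Then there is a move from $Y(0)$ to $Y(s_1)$ of cost $\int_0^{s_1}\sum_i\alpha_i\mu_i\tr G_i\,ds$.
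\end{lemma}

\begin{proof}
Let $Y\in\Uc$. The matrix $Y-\mu_iA$ has kernel $\R v_i$. Fly for the time $\tau=-\mu_i+\tau'$, with $\tau'\neq0$ small and of either sign. The eigenvalue near zero is then $\tau'/\|v_i\|^2+O(\tau'^2)$. Apply Lemma~\ref{lem:burst}, and fly for the time $-\tau$. We arrive at
\[
Y'=Y+\theta G_i+O(\theta^2),
\]
where $\theta$ is a nonzero multiple of $\tau'$ and so can be any small number. By \eqref{eq:flight}, the total cost is
\[
-\tau\tr(Y'-Y)=\theta\mu_i\tr G_i+O(\theta^2).
\]
The errors are uniform on compact subsets of $\Uc$. Performing these steps for $i=1,\dots,k$ with $\theta=\alpha_i\Delta s$, and repeating, gives a consistent one-step scheme for the curve and its cost. Let $\Delta s\to0$ and use closedness.
\end{proof}

\subsection{The Energy Is Asymptotically Quadratic}

We use Lemma~\ref{lem:steer} twice. The first use bounds $h$. Write $\mu(Y)=(\mu_1,\dots,\mu_k)$ and $|Y|=\|\mu(Y)\|$. This is the Frobenius norm of $A^{-1/2}YA^{-1/2}$.

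\begin{lemma}\label{lem:growth}
There is a constant $C$ such that $\limsup_nR_n^{-2}|h(R_nY_n)|\le C|Y|^2$ whenever $R_n\to\infty$ and $Y_n\to Y\in\Uc$.
\end{lemma}

\begin{proof}
Along a curve as in Lemma~\ref{lem:steer}, we have $d\mu/ds=\Gamma\alpha$, where $\Gamma_{ij}=\langle v_iv_i^\top,\G(v_jv_j^\top)\rangle$. The $A$-orthonormal frames form a compact set, so $\Gamma\succeq cI$ with $c>0$ independent of $Y$. We can therefore prescribe the motion of the eigenvalues.

Fix a unit vector $\mu^\circ$ with strictly increasing entries. From any $Y\in\Uc$, move $\mu$ along the straight segment to $\frac14|Y|\mu^\circ$. The entries stay distinct, so the curve exists and stays in $\Uc$. Its cost is at most $C_1|Y|^2$ in absolute value, with $C_1$ independent of $Y$.

Let $\mathcal K=\{Y:|Y|=1,\ \|\mu(Y)-\mu^\circ\|\le c_0\}$, where $c_0>0$ is so small that $\mathcal K\subset\Uc$. We claim that there is $R_0$ such that, for $R\ge R_0$ and $W\in R\mathcal K$, there are $R'\le R/2$ and $W'\in R'\mathcal K$ with
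\[
|h(W)-h(W')|\le2C_1R^2 .
\]
Otherwise the claim fails for some $W=R_nY_n$ with $R_n\to\infty$ and $Y_n\to Y\in\mathcal K$. This contradicts the move just constructed from $Y$.

Iterating the claim until the radius drops below $R_0$ gives $|h|\le3C_1R^2+O(1)$ on $R\mathcal K$. One more application of the move, from an arbitrary $Y\in\Uc$, proves the lemma.
\end{proof}

The second use identifies the limit. The key observation is that the choice $\alpha_i=-\mu_i$ gives a \emph{linear} vector field with a \emph{quadratic} cost. Indeed, $A^{-1}=\sum_iv_iv_i^\top$, and so
\[
\sum_i\mu_iG_i=\G(A^{-1}YA^{-1})\eqqcolon\Zc Y,\qquad
\sum_i\mu_i^2\tr G_i=\tr\G(A^{-1}YA^{-1}YA^{-1})\eqqcolon q(Y).
\]
The operator $\Zc$ is a product of two positive definite operators on $\Sy$, so its eigenvalues are positive. Hence
\[
h_0(Y)\coloneqq\int_0^\infty q(e^{-s\Zc}Y)\,ds=\tfrac12\langle Y,NY\rangle
\]
is a quadratic form, with $N$ self-adjoint on $\Sy$.

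Call $Y$ \emph{good} if $e^{-s\Zc}Y\in\Uc$ for all $s\ge0$. The symmetric matrices with a repeated eigenvalue form a finite union of manifolds of codimension at least two. So does the complement of $\Uc$, and thus almost every $Y$ is good. For good $Y$ and $Y_n\to Y$, Lemmas~\ref{lem:steer} and~\ref{lem:growth} give
\[
\limsup_n\Bigl|R_n^{-2}h(R_nY_n)-\int_0^{s_1}q(e^{-s\Zc}Y)\,ds\Bigr|\le C\,|e^{-s_1\Zc}Y|^2 .
\]
Letting $s_1\to\infty$, we find that $R_n^{-2}h(R_nY_n)\to h_0(Y)$.

Consequently, every move between good points $Y$ and $Y'$ has cost $h_0(Y')-h_0(Y)$. Flights and bursts are local diffeomorphisms, so for almost every $Y$ both endpoints are good. By continuity, the conclusion holds for all flights and bursts:
\begin{equation}\label{eq:two}
NA=I,\qquad h_0(\phi(Y))=h_0(Y).
\end{equation}

\subsection{From the Quadratic Form to Balance}

Let $\Nc=\G N$. Divide the second identity of \eqref{eq:two} by $\lambda$ and let $Y\to Y_*$. By Lemma~\ref{lem:burst}(a), we get $u^\top\Nc(Y_*)u=0$. By continuity,
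\[
u^\top\Nc(Y)u=0\qquad\text{whenever }Yu=0 .
\]
Such operators are known to be Lyapunov operators (see \citealp{damm2004}), and the argument is short. The biquadratic polynomial $u^\top\Nc(zz^\top)u$ vanishes on $\{z\cdot u=0\}$. The polynomial $z\cdot u$ is irreducible and changes sign, so it is a factor. The quotient is a bilinear form $u^\top Mz$. Therefore
\[
\Nc(Y)=\tfrac12(MY+YM^\top).
\]

Since $\Nc$ is similar to $\G^{1/2}N\G^{1/2}$, it is diagonalizable with real eigenvalues. The same is true of $M$. Indeed, if $Mz=cz$ with $z$ complex, then $\Nc(zz^\top)=c\,zz^\top$, so $c$ is real. If also $Mz'=cz'+z$, then $(\Nc-c)(zz'^\top+z'z^\top)=zz^\top$, and $\Nc$ would have a Jordan block.

We claim that the skew-symmetric part $\Omega$ of $M$ is zero. Along a burst,
\[
\frac{d}{d\tau}h_0(Y)=-\langle NY,\G(xx^\top)\rangle=-x^\top MYx=-x^\top M\dot x .
\]
The left side integrates to zero by \eqref{eq:two}. The symmetric part of $M$ contributes nothing to the integral, since $x$ vanishes at both ends. So Lemma~\ref{lem:burst}(c) applies. For fixed $u$, the matrix $Y_*^+$ can be any invertible symmetric operator on $u^\perp$. It follows that, for every unit vector $u$, either $\Omega u=0$ or $\G(uu^\top)u$ is parallel to $u$.

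Suppose that $\Omega\ne0$. Then the second alternative holds on a dense set, hence for all $u$. Let $u$ be a unit eigenvector of $M^\top$ with eigenvalue $c$, and put $W=\G(uu^\top)$. Then $Wu=bu$ with $b=\langle uu^\top,W\rangle>0$. We have $\Nc\G=\G N\G=\G\Nc^*$ and $\Nc^*(uu^\top)=c\,uu^\top$. Hence
\[
MW+WM^\top=2cW .
\]
Applying both sides to $u$ gives $Mu=cu$. Thus $M$ and $M^\top$ agree on a basis, which contradicts $\Omega\neq0$.

So $M$ is symmetric and $\Nc=J_M$ is self-adjoint. The identity $\Nc\G=\G\Nc^*$ now says that $J_M$ commutes with $\G$. Finally,
\[
I=NA=N\G\Sigma=\Nc^*\Sigma=\tfrac12(M\Sigma+\Sigma M).
\]
Since $\Sigma\succ0$, the only solution is $M=\Sigma^{-1}$. The edge is balanced, and Theorem~\ref{thm:gibbs} is proved. \qed

\section{Conserved Energies}\label{sec:energy}

We next ask for an analog of the energy of \citet{damian2023}. For $k=1$, that energy is $\Hc_*-\log|x|$, up to normalization. Accordingly, we call a function \emph{elementary} if it has the form
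\[
\mathcal E=\mathcal R+\sum_ic_i\log|P_i|,
\]
with $\mathcal R$ a real rational function of $(x,Y)$ and finitely many real polynomials $P_i$. The degrees are arbitrary. We call the edge \emph{isotropic} if $\Sigma$ is a multiple of $I$ and $\G(U)=g_1U+g_2(\tr U)I$ for some constants $g_1,g_2$.

\begin{theorem}\label{thm:energy}
Assume \eqref{eq:assume}. The self-stabilization flow has a nonconstant elementary conserved quantity if and only if the edge is isotropic. In that case it conserves
\begin{equation}\label{eq:energy}
\Hc_*(x,Y)-\log\bigl|\det(x,Yx,\dots,Y^{k-1}x)\bigr| .
\end{equation}
Moreover, the equation $\dot\Hc=\tr Y$ has an elementary solution if and only if the edge is balanced.
\end{theorem}

The last statement extends Theorem~\ref{thm:gibbs} to densities with algebraic singularities. The proof rests on the next proposition, proved in Appendix~\ref{app:darboux}. Let $\Lc$ denote differentiation along \eqref{eq:flow}.

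\begin{proposition}\label{prop:darboux}
If some nonconstant polynomial $P(x,Y)$ divides $\Lc P$, then the edge is isotropic.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Let $\Delta$ be the determinant in \eqref{eq:energy}. Replacing $x$ by $e^{\tau Y}x$ multiplies $\Delta$ by $e^{\tau\tr Y}$. Adding multiples of $I$ and $xx^\top$ to $Y$ changes the columns by a unit triangular matrix, which leaves $\Delta$ fixed. For an isotropic edge, $\dot Y$ is such a combination, so $\Lc\Delta=(\tr Y)\Delta$. An isotropic edge is balanced, so $\Lc\Hc_*=\tr Y$ as well. Thus \eqref{eq:energy} is conserved.

Now suppose that the edge is not isotropic, and let $\mathcal E$ be elementary with $\Lc\mathcal E$ a polynomial. We may take the $P_i$ irreducible and pairwise nonproportional. By Proposition~\ref{prop:darboux}, no irreducible $P$ divides $\Lc P$. If $\mathcal R$ had a pole of order $j\ge1$ along $P$, then $\Lc\mathcal R$ would have a pole of order $j+1$, and the terms $c_i\Lc P_i/P_i$ could not cancel it. So $\mathcal R$ is a polynomial. The simple poles of the remaining terms cannot cancel one another, so every $c_i$ is zero.

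Hence $\mathcal E$ is a polynomial. If $\Lc\mathcal E=0$, it is constant by Proposition~\ref{prop:darboux}. If $\Lc\mathcal E=\tr Y$, the edge is balanced by Theorem~\ref{thm:gibbs}. Conversely, every balanced edge has the elementary solution $\Hc_*$.
\end{proof}

\section{Attractors}\label{sec:attractor}

Theorems~\ref{thm:gibbs} and~\ref{thm:energy} restrict the growth or the form of the unknown function. We now show that the flow can be dissipative in a way that involves no such restriction, although it is time-reversible.

\begin{theorem}\label{thm:attractor}
For $k=2$, there is a nonempty open set of edges satisfying \eqref{eq:assume} for which the self-stabilization flow has a hyperbolic attracting periodic orbit.
\end{theorem}

Every continuous conserved quantity is constant on the basin of this orbit, and every finite absolutely continuous invariant measure gives the basin zero mass. By Liouville's formula, the mean of $\tr Y$ over the orbit is negative. So the average of the two sharp eigenvalues has a time average strictly below the threshold.

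\begin{proof}
We place the two modes of a small oscillation in $1\!:\!2$ resonance. Let $\Sigma=\operatorname{diag}(1,\varsigma^2)$ with $\varsigma>0$ small, and define $V=\G U$ by
\[
\begin{pmatrix}V_{11}\\V_{12}\\V_{22}\end{pmatrix}
=\frac1{10}\begin{pmatrix}8&6&40\\6&17&30\\40&30&210\end{pmatrix}
\begin{pmatrix}U_{11}\\2U_{12}\\U_{22}\end{pmatrix}.
\]
The integer matrix is symmetric with leading minors $8$, $100$ and $1000$, so $\G$ is self-adjoint and positive definite. As $\varsigma\to0$, the entries $(A_{11},A_{12},A_{22})$ of $A=\G\Sigma$ tend to $(0.8,0.6,4)$. Hence \eqref{eq:assume} holds.

For $y\in\R^2$, put $S(y)=\left(\begin{smallmatrix}y_1&y_2\\y_2&5y_1\end{smallmatrix}\right)$. Substitute $x=e_1+\varsigma\xi$ and $Y=\varsigma\bigl(S(y)+\zeta e_2e_2^\top\bigr)$. Then \eqref{eq:flow} becomes exactly
\begin{align*}
\dot\xi&=y+\varsigma\bigl(S(y)\xi+\zeta\xi_2e_2\bigr),\\
\dot y&=-K\Bigl(\xi+\frac\varsigma2\bigl(\nabla_y[\xi^\top S(y)\xi]-5e_1\bigr)\Bigr),\qquad K=\frac15\begin{pmatrix}8&6\\6&17\end{pmatrix},\\
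\dot\zeta&=\varsigma(1-\xi_2^2).
\end{align*}
The matrix $K$ has eigenvectors $f_1=(2,-1)/\sqrt5$ and $f_2=(1,2)/\sqrt5$, with eigenvalues $1$ and $4$. For $j=1,2$, let $z_j=f_j\cdot\xi-i\,f_j\cdot y/j$. Then $\xi=\sum_j(\operatorname{Re}z_j)f_j$, $y=-\sum_jj(\operatorname{Im}z_j)f_j$, and
\[
\dot z_j=ij\,z_j+\varsigma\Bigl(f_j^\top S(y)\xi+\zeta\xi_2\,f_j\cdot e_2+\frac{ij}2\bigl(\xi^\top S(f_j)\xi-5f_j\cdot e_1\bigr)\Bigr).
\]
We average over the rotation $(z_1,z_2)\mapsto(e^{i\theta}z_1,e^{2i\theta}z_2)$. With $\alpha=1/\sqrt{500}$, the two relevant coefficients are
\[
s_1=f_1^\top S(f_1)f_2=-38\alpha,\qquad s_2=f_1^\top S(f_2)f_1=2\alpha .
\]
The coefficient of $\varsigma\bar z_1z_2$ in $\dot z_1$ is $-\frac i4s_1+\frac i2s_2+\frac i4s_1=i\alpha$. The coefficient of $\varsigma z_1^2$ in $\dot z_2$ is $\frac i4(s_1+s_2)=-9i\alpha$. The only other resonant terms are $\frac1{10}\varsigma\zeta z_1$ and $\frac4{10}\varsigma\zeta z_2$.

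Write $z_1=r_1e^{i\theta}$ and $iz_2=r_2e^{i(2\theta+\psi)}$. Where $r_1,r_2>0$, we have $\dot\theta=1+O(\varsigma)$, and the other four variables are slow. In the time $\varsigma\theta$, their averaged equations are
\begin{align*}
(\log r_1)'&=\tfrac1{10}\zeta+\alpha r_2\cos\psi, &
\zeta'&=1-\tfrac1{10}(r_1^2+4r_2^2),\\
(\log r_2)'&=\tfrac4{10}\zeta+9\alpha\frac{r_1^2}{r_2}\cos\psi, &
\psi'&=-\alpha\Bigl(9\frac{r_1^2}{r_2}+2r_2\Bigr)\sin\psi .
\end{align*}
There is an equilibrium at $(r_1,r_2,\zeta,\psi)=(1,\frac32,-15\alpha,0)$. In the linearization, $\psi$ decouples with eigenvalue $-9\alpha$. The block for $(\log r_1,\log r_2,\zeta)$ and its characteristic polynomial are
\[
\begin{pmatrix}0&1.5\alpha&0.1\\12\alpha&-6\alpha&0.4\\-0.2&-1.8&0\end{pmatrix},
\qquad \lambda^3+6\alpha\lambda^2+0.704\,\lambda+2.4\,\alpha .
\]
All decimals are exact. Since $6\cdot0.704>2.4$, the Routh--Hurwitz criterion shows that the equilibrium is a sink. By the periodic averaging theorem \citep[Theorem~4.1.1]{gh1983}, a hyperbolic sink of the averaged system gives a hyperbolic attracting periodic orbit for all small $\varsigma>0$. Such an orbit persists under small changes of $(\G,A)$.
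\end{proof}

\section{The Discrete Iterates}\label{sec:iterates}

We now return to the optimizer. Start it at a point $p_0$ of $\mathcal W_\eps$, and remove the alternating sign by setting $(x_t,y_t)=\iota^tT^t(p_0)$ and $Y_t=By_t$. A trajectory is discarded if it leaves the chart. Call a law for $p_0$, independent of $\eps$, \emph{asymptotically stationary} if for every $\tau>0$ the law of $(x_t,Y_t)$ at $t=\lfloor\tau/\nu\eps\rfloor$ converges weakly to that of $(x_0,Y_0)$ as $\eps\to0$.

\begin{theorem}\label{thm:iterates}
Assume \eqref{eq:assume}, and fix $\beta\in[0,1)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item There is an asymptotically stationary law under which $(x_0,Y_0)$ has a density $e^{-\Hc}$ with $\Hc$ tempered if and only if the edge is balanced.
\item Suppose that the edge is balanced and that the central flow is at rest, meaning $a=B^*\Sigma$. Then there is a Gaussian law for $p_0$ such that, for small $\eps$ and all $t\geq1$, the law of $(x_t,Y_t)$ is within $C\eps^2t$ of the Gaussian \eqref{eq:gauss} in total variation.
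\item Suppose that $B$ is invertible and that the flow has a hyperbolic attracting periodic orbit $\mathcal O$. Then for small $\eps$ and every start in a fixed neighborhood of $\mathcal O$, the distance from $(x_t,Y_t)$ to $\mathcal O$ is at most $C(e^{-c\eps t}+\eps)$ for all $t$.
\end{enumerate}
\end{theorem}

One cycle of self-stabilization lasts about $1/\eps$ steps. In (b), the Gaussian survives for $o(1/\eps)$ cycles. In (c), a fixed fraction of the distance to the attractor is lost in every cycle.

\begin{proof}
The field $X$ commutes with $\iota$. So by \eqref{eq:euler}, $(x_t,y_t)$ is an Euler scheme for $X$ with step $\nu\eps$ and local error $O(\eps^2)$. By Gr\"onwall's inequality, it stays within $O(\eps)$ of the flow, uniformly for bounded $p_0$ and bounded $\eps t$. A law is thus asymptotically stationary exactly when its $(x,Y)$ marginal is invariant under \eqref{eq:flow}. Part (a) follows from Theorem~\ref{thm:gibbs}.

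For (b), let $\pi$ be the Gaussian law with energy $\widetilde\Hc=\Hc_*(x,By)+\frac12\|\Pi_{\ker B}\,y\|^2$. Since $a=B^*\Sigma$, the flow fixes $\Pi_{\ker B}\,y$. Hence $X\cdot\nabla\widetilde\Hc=\operatorname{div}X$. Let $D$ be the ball $\|p\|\le\eps^{-1/4}$. By \eqref{eq:euler}, $T$ is injective on $D$, and the terms of order $\eps$ cancel in
\[
\widetilde\Hc(Tp)-\widetilde\Hc(p)-\log|\det DT(p)|=O(\eps^2\langle p\rangle^4).
\]
The complement of $T(D)$ has $\pi$-measure $O(\eps^2)$. A change of variables then gives $\|T_*(\mathbf 1_D\pi)-\pi\|_{\rm TV}\le C\eps^2$. The operation $\pi\mapsto T_*(\mathbf 1_D\pi)$ does not increase total variation, so the errors add over $t$ steps. Since $\iota$ preserves $\pi$, this proves (b).

For (c), choose $\tau$ such that the time-$\tau$ flow halves the distance to $\mathcal O$ in a neighborhood of $\mathcal O$. Each block of $\lfloor\tau/\nu\eps\rfloor$ steps then halves the distance up to an error $O(\eps)$. Induction over the blocks gives the bound.
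\end{proof}

\section{Conclusion}

Edges with several eigenvalues fall into three classes. Isotropic edges have both an elementary energy and a Gibbs measure. The other balanced edges have a Gibbs measure but no elementary energy, like a thermostat. Unbalanced edges have neither, and they are generic. Every edge with one eigenvalue is isotropic, which is why that case looks like classical mechanics. In general, the Verlet action for period-two orbits does not extend to a Hamiltonian description of the oscillations with an elementary energy or a tempered Liouville volume.

\paragraph{Future work.} We have not shown that every unbalanced edge has an attractor, or that the Gaussian of a balanced edge is ever ergodic. It would also be useful to treat a singular $\G$ or an indefinite $A$, where our proof of necessity does not apply.

\appendix

\section{Worked Examples}

We spell out the balance condition in two cases.

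\subsection{Two Eigenvalues}

Let $k=2$. If $\sigma_1=\sigma_2$, the edge is balanced. Otherwise the numbers $2/\sigma_1$, $1/\sigma_1+1/\sigma_2$ and $2/\sigma_2$ are distinct. The edge is then balanced exactly when $\nabla H_{11}$, $\nabla H_{12}$ and $\nabla H_{22}$ are pairwise orthogonal along the valley.

\subsection{A Two-Layer Linear Network}

Consider the network $\xi\mapsto WW_1\xi$ with squared loss. Suppose that the inputs are $(1,\eps\zeta)$ and the labels are $\eps\chi$, where $\zeta$ and $\chi$ have mean zero and finite variance. Write $W_1=(u,V)$, with $u$ the first column. The loss is
\[
\tfrac12\|Wu\|^2+\tfrac{\eps^2}2\,\mathbb E\|WV\zeta-\chi\|^2 .
\]
Take a point with $u=0$, $W$ injective and $\|W\|_{\rm op}^2=2\kappa$. The valley is $\{u=0\}$, and $E$ is the top eigenspace of $W^\top W$. The map $B$ sends a variation $W'$ to the compression of $W^\top W'+W'^\top W$ to $E$. So $B^*U=2WU$ and $\G=g\operatorname{Id}$ with $g=8\kappa$.

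Whenever $A\succ0$, this edge is balanced, whatever the data. It has an elementary energy only if all the $\sigma_i$ are equal. In an eigenbasis of $\Sigma$, the entries $Y_{ij}$ with $i\le j$ are independent under \eqref{eq:gauss}, with
\[
\operatorname{Var}Y_{ii}=g\sigma_i,\qquad \operatorname{Var}Y_{ij}=\frac{g\,\sigma_i\sigma_j}{\sigma_i+\sigma_j}\quad(i<j).
\]

\section{Nesterov Momentum}\label{app:nesterov}

In the look-ahead variable $\theta=w+\eta\beta m$, Nesterov's method is
\[
m^+=\beta m-\nabla L(\theta),\qquad \theta^+=\theta+\eta\beta^2m-\eta(1+\beta)\nabla L(\theta).
\]
Its threshold is $2\kappa$ with $\kappa=(1+\beta)/(\eta(1+2\beta))$. On an eigenspace of $H$ with eigenvalue $\lambda$, the linearization has trace $(1+\beta)(1-\eta\lambda)$ and determinant $\beta(1-\eta\lambda)$. The multipliers are $1$ and $\beta$ at $\lambda=0$, and $-1$ and $\beta/(1+2\beta)$ at $\lambda=2\kappa$. In between, they lie inside the unit circle. Set
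\[
u=\frac{(1+\beta)(1+2\beta)}{1+3\beta}\,\Pi_E\Bigl(\theta-\frac{\eta\beta^2}{1+\beta}m\Bigr),\qquad
v=\Pi_F\Bigl(\theta+\frac{\eta\beta^2}{1-\beta}m\Bigr).
\]
Then $\theta=u+v$ on the center subspace. The identities \eqref{eq:uv} below hold with $\theta$ in place of $w$, and with $\nu$ replaced by $\vartheta\nu$ in the equation for $u$, where
\[
\vartheta=\frac{(1-\beta)(1+2\beta)^2}{1+3\beta}.
\]
The proof of Proposition~\ref{prop:reduction} then gives $\dot x=\vartheta(By)x$, with the same equation for $y$. Taking $Y=\vartheta By$ yields \eqref{eq:flow} for the edge $(\vartheta\G,\vartheta A)$. This edge has the same $\Sigma$, and it is balanced or isotropic exactly when $(\G,A)$ is.

\section{Deferred Proofs}

This appendix proves Proposition~\ref{prop:reduction}, Lemma~\ref{lem:burst} and Proposition~\ref{prop:darboux}. We use the center manifold theorem in the following form. Near a fixed point of a smooth map or flow, and for any finite $r$, there is a locally invariant $C^r$ manifold tangent to the center subspace. It can be chosen invariant under an orthogonal symmetry of the system. If there are no unstable directions, it attracts nearby orbits exponentially. See \citet{iooss1979} for maps and \citet{haragus2011} for flows.

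\subsection{Reduction of the Iterates}\label{app:reduction}

Treat $\eps$ as a variable that the map leaves fixed, and linearize at $(w,m,\eps)=0$. On an eigenspace of $H$ with eigenvalue $\lambda$, the linearization has trace $1+\beta-\eta\lambda$ and determinant $\beta$. The multipliers are $1,\beta$ on $F$ and $-1,-\beta$ on $E$. All the others lie inside the unit circle. Put
\[
u=\Pi_E\,\frac{(1+\beta)w-\eta\beta m}{1-\beta},\qquad v=\Pi_F\Bigl(w+\frac{\eta\beta}{1-\beta}m\Bigr),\qquad \rho(w)=\nabla L(w)-Hw .
\]
Direct substitution gives
\begin{equation}\label{eq:uv}
u^+=-u-\nu\,\Pi_E\rho(w),\qquad v^+=v-\nu\,\Pi_F\rho(w).
\end{equation}
Write $O_j$ for terms that vanish to order $j$ in $(u,v,\eps)$. Take a $C^4$ center manifold, and let $\mathcal W_\eps$ be its slice at $\eps$. It has coordinates $c=(u,v)$, in which $w=u+v+O_2$. The restricted map is $T(c)=\iota c+T_2(c)+O_3$, where
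\[
T_2(c)=-\nu\,(\Pi_E,\Pi_F)\bigl(\tfrac12\nabla^3L_0(0)[u+v,u+v]+\eps^2\nabla L_1(0)\bigr).
\]
Differentiating $\nabla L_0=0$ twice along a curve in the valley shows that $\Pi_F\nabla^3L_0(0)[v,v]=0$.

Now pass to the centered coordinates $\Theta(c)=\frac12(c+\iota Tc)=c+O_2$. Then
\begin{align*}
\iota\Theta(Tc)-\Theta(c)&=\tfrac12\bigl(T(Tc)-c\bigr)=\tfrac12\bigl(\iota T_2(c)+T_2(\iota c)\bigr)+O_3\\
&=\nu\bigl((Bv)u,\ \eps^2a-\tfrac12B^*(uu^\top)\bigr)+O_3 .
\end{align*}
Setting $\Theta=(\sqrt2\,\eps x,\eps y)$ gives \eqref{eq:euler}. The bound on $De$ holds because the derivative of an $O_3$ term is $O_2$. \qed

\subsection{Bursts}\label{app:burst}

Divide $x$ and $Y$ by $R$, and multiply time by $R$. With $\gamma=R^{-2}$, the flow becomes
\begin{equation}\label{eq:scaled}
\dot x=Yx,\qquad \dot Y=\gamma A-\G(xx^\top).
\end{equation}
The integral $\int\tr Y\,d\tau$ is unchanged by this scaling.

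Adjoin $\dot\gamma=0$. At the equilibrium $(0,Y_*,0)$, the center subspace is $\R u\times\Sy\times\R$. Take a $C^{10}$ center manifold that is invariant under $x\mapsto-x$. On it, $x$ is an odd function of $\xi=u\cdot x$. Hence
\[
x=\xi\,\omega(\varrho,Y,\gamma),\qquad \varrho=\xi^2,\qquad u\cdot\omega=1,\qquad \omega(0,Y_*,0)=u,
\]
where $\omega$ is $C^2$. Extend $\omega$ as a $C^2$ function to small negative $\varrho$. Invariance of the manifold, at first order in $\xi$, shows that $\omega(0,Y,0)$ is an eigenvector of $Y$ for the eigenvalue $\lambda$. In the time $s$ defined by $ds=\varrho\,d\tau$, the dynamics on the manifold is
\begin{equation}\label{eq:center}
\varrho'=2u^\top Y\omega,\qquad Y'=-\G(\omega\omega^\top)+\frac\gamma\varrho A .
\end{equation}

\emph{Part (a).} For $\gamma=0$, the system \eqref{eq:center} is regular at $\varrho=0$. Solve it from the point $(0,Y)$, and write $\omega_0=\omega(0,Y,0)$. The derivative of the eigenvalue in the direction $U$ is $\langle Q,U\rangle$. So
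\[
\varrho'(0)=2\lambda,\qquad \varrho''(s)=-2\|\omega_0\|^2\langle Q,\G Q\rangle+O(|\lambda|+|s|).
\]
Thus $\varrho$ is strictly concave for small $s$. If $\lambda\ne0$, it has exactly one other small zero,
\[
s_*=\frac{2\lambda}{\|\omega_0\|^2\langle Q,\G Q\rangle}+O(\lambda^2).
\]
Both zeros are simple, and $\varrho>0$ between them. The time $\int ds/\varrho$ diverges at both ends, so $x=\sqrt\varrho\,\omega$ gives the required solution, with $\phi(Y)=Y(s_*)$. The expansion of $\phi$ follows from $Y'(0)=-\|\omega_0\|^2\G Q$. The map $\phi$ is a transition map between two transversal crossings of $\{\varrho=0\}$, so it is a local diffeomorphism.

\emph{Part (b).} Let $R_n\to\infty$ and $Y_n\to Y$. Let $\Lambda_n\ge1$ be a Lipschitz constant for $\Hc$ on the ball of radius $(\|Y_*\|+1)R_n$, with $\log\Lambda_n=o(R_n^2)$. Put $\varrho_n=(R_n\Lambda_n)^{-2}$, and choose $\tau_n$ with
\[
\log(1/\varrho_n)\ll\tau_n\ll R_n^2 .
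\]
Solve \eqref{eq:center} with $\gamma=R_n^{-2}$ from $(\varrho_n,Y_n)$, forward if $\lambda>0$ and backward if $\lambda<0$. Stop when $\varrho$ returns to $\varrho_n$ or when $|\tau|=\tau_n$.

The last term of \eqref{eq:center} integrates to $\gamma\tau A=o(1)$. By Gr\"onwall's inequality in the variable $s$, the functions $\varrho$ and $Y$ are within $o(1)$ of the solution in part (a). Then so is $\varrho'$. It follows that $|s|\le|s_*|+o(1)$, that $|\varrho'|$ is bounded below near $0$ and $s_*$, and that $\varrho$ is bounded below elsewhere. Since $\varrho\ge\varrho_n$ throughout,
\[
|\tau|=\Bigl|\int\frac{ds}\varrho\Bigr|=O\bigl(\log(1/\varrho_n)\bigr).
\]
So for large $n$ the solution stops because $\varrho$ has returned to $\varrho_n$. This happens at $s=s_*+o(1)$, at a matrix $Y_n'\to\phi(Y)$.

Undo the scaling. By \eqref{eq:cocycle}, $\Hc$ changes by $O(\log(1/\varrho_n))=o(R_n^2)$ along this orbit. At both ends $\|x\|\le2R_n\sqrt{\varrho_n}=2/\Lambda_n$, so $\Hc$ differs from $h$ by at most $2$. Hence $h(R_nY_n')-h(R_nY_n)=o(R_n^2)$.

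\emph{Part (c).} Since $\omega^\top\Omega\omega=0$, the hypothesis reads $\int_0^{s_*}\varrho\,\omega^\top\Omega\omega'\,ds=0$. So $\omega^\top\Omega\omega'$ vanishes at some point between $0$ and $s_*$. Let $Y\to Y_*$. Then $\omega\to u$, $\varrho'\to0$ and $Y'\to-\G(uu^\top)$, uniformly on this interval. The derivative of the eigenvector $\omega(0,Y,0)$ at $Y_*$ in the direction $U$ is $-Y_*^+Uu$. Therefore $\omega'\to Y_*^+\G(uu^\top)u$, and the claim follows. \qed

\subsection{Invariant Algebraic Hypersurfaces}\label{app:darboux}

We may assume $k\ge2$. Let $\Lc P=\ell P$ with $P$ nonconstant. The flow is quadratic, so $\ell$ is affine. The polynomials $P(-x,Y)$ and $P(x,-Y)$ satisfy the same kind of equation, with factors $\ell(-x,Y)$ and $-\ell(x,-Y)$. Replacing $P$ by the product of the four polynomials $P(\pm x,\pm Y)$, we may assume that $P$ is even in $x$ and that $\ell$ is a linear function of $Y$ alone.

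Write $P=P_n+P_{n+2}+\cdots$, where $P_j$ is homogeneous of degree $j$ in $x$ and $P_n\ne0$. For $U\in\Sy$, let $\partial_U$ be the derivative in $Y$ along $U$, and let $\Dc_U=Ux\cdot\nabla_x-\ell(U)$. The two lowest orders in $x$ are
\begin{align}
(\partial_A+\Dc_Y)P_n&=0,\label{eq:d1}\\
(\partial_A+\Dc_Y)P_{n+2}&=\partial_{\G(xx^\top)}P_n .\label{eq:d2}
\end{align}
We use the following observation twice. If $\partial_AP_n=0$ and $\Dc_A$ is injective on forms of degree $n+2$, then
\begin{equation}\label{eq:d3}
\partial_{\G(xx^\top)}P_n=0 .
\end{equation}
To see this, restrict \eqref{eq:d2} to a line $Y+\tau A$. The right side does not depend on $\tau$. If $P_{n+2}$ were nonzero on the line, the term $\tau\Dc_AP_{n+2}$ would give the left side positive degree in $\tau$.

\emph{Step 1: we may assume $n>0$.} If $n=0$, then \eqref{eq:d1} reads $\partial_AP_0=\ell P_0$. Comparing degrees gives $\ell=0$ and $\partial_AP_0=0$. Since $A\succ0$, the operator $\Dc_A$ is injective on quadratic forms, so \eqref{eq:d3} holds. The matrices $\G(xx^\top)$ span $\Sy$, so $P_0$ is constant. As $\ell=0$, we can subtract it from $P$.

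\emph{Step 2: $\ell=j\tr Y$ and $n=jk$ for an integer $j\ge1$.} The part of $P_n$ of highest degree in $Y$ is annihilated by $\Dc_Y$. So for generic $Y$, the number $\ell(Y)$ is an eigenvalue of $Yx\cdot\nabla_x$ on forms of degree $n$. That is, $\ell(Y)=\sum_in_i\lambda_i(Y)$ for nonnegative integers $n_i$ with sum $n$. There are finitely many choices of the $n_i$, so one choice works on an open set of matrices with simple spectrum. On that set $\ell$ is invariant under small rotations, so the matrix that represents $\ell$ commutes with an open set of symmetric matrices. Hence $\ell=j\tr$ for some $j$, and every $n_i$ equals $j$.

\emph{Step 3: $A$ is a multiple of $I$, and $\partial_AP_n=0$.} Let $Y^\circ$ be the block-diagonal part of $Y$ with respect to the eigenspaces of $A$. For almost every $Y$, we have $P_n(\cdot,Y)\ne0$ and the eigenvalues of $Y^\circ$ are linearly independent over $\mathbb Q$. Fix such a $Y$. Choose an orthonormal basis in which both $A=\operatorname{diag}(a_1,\dots,a_k)$ and $Y^\circ$ are diagonal.

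Write $P_n(x,Y+\tau A)=\sum_{i\le r}\tau^if_i(x)$, with $f_r\ne0$ and $f_i=0$ for $i<0$. The top three orders of \eqref{eq:d1} in $\tau$ are
\[
\Dc_Af_r=0,\qquad \Dc_Af_{r-1}+\Dc_Yf_r=0,\qquad \Dc_Af_{r-2}+\Dc_Yf_{r-1}+rf_r=0 .
\]
Monomials are eigenvectors of $\Dc_A$ and $\Dc_{Y^\circ}$. Call the $\Dc_A$ eigenvalue of a monomial its weight. The operator $\Dc_Y-\Dc_{Y^\circ}$ is the sum of the terms $Y_{il}\,x_l\,\partial/\partial x_i$ over pairs with $a_i\ne a_l$, and each term shifts the weight by $a_l-a_i\neq0$.

The first equation says that $f_r$ has weight zero. The weight-zero part of the second is $\Dc_{Y^\circ}f_r=0$. By rational independence, $f_r$ is a multiple of $(x_1\cdots x_k)^j$. The second equation now gives
\[
f_{r-1}=-j\sum_{a_i\ne a_l}\frac{Y_{il}}{a_l-a_i}\,\frac{x_l}{x_i}\,f_r+f,
\]
where $f$ has weight zero. Take the coefficient of $(x_1\cdots x_k)^j$ in the third equation. Neither $\Dc_Af_{r-2}$ nor $\Dc_Yf$ contributes, because $\Dc_A$ and $\Dc_{Y^\circ}$ are diagonal and annihilate this monomial. We obtain
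\[
r=j(j+1)\sum_{a_i\ne a_l}\frac{Y_{il}^2}{a_l-a_i}=0,
\]
since the summand is antisymmetric in $(i,l)$. So $f_{r-1}=0$, which forces $Y_{il}=0$ whenever $a_i\ne a_l$. This holds for almost every $Y$, so $A$ has only one eigenvalue. The equality $r=0$ also gives $\partial_AP_n=0$.

\emph{Step 4: $\G$ is rotation invariant.} Now $\Dc_A$ acts on forms of degree $n+2$ as the nonzero scalar $2a_1$, so \eqref{eq:d3} holds. By \eqref{eq:d1}, we also have $\Dc_YP_n=0$. If $Y$ has simple eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$, it follows that
\[
P_n(x,Y)=c(Y)\prod_i(u_i\cdot x)^j .
\]
This is clear when the $\lambda_i$ are rationally independent, and it extends by continuity. The function $c$ is locally smooth and is nonzero on a dense open set.

Put $W=\G(xx^\top)$. The logarithmic form of \eqref{eq:d3} is
\[
\frac{\partial_Wc}{c}+j\sum_i\frac{x\cdot\partial_Wu_i}{x\cdot u_i}=0,\qquad\text{where}\quad
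\partial_Wu_i=\sum_{l\ne i}\frac{u_l^\top Wu_i}{\lambda_i-\lambda_l}\,u_l .
\]
Multiply by $x\cdot u_1$ and let $x\cdot u_1\to0$. By continuity,
\[
\sum_{l\ne1}\frac{(u_l^\top Wu_1)(x\cdot u_l)}{\lambda_1-\lambda_l}=0
\]
for every orthonormal basis, all distinct $\lambda_i$, and all $x\perp u_1$. Varying the eigenvalues shows that each term vanishes. So for $x\ne0$ and $u_1\perp x$, we have $z^\top Wu_1=0$ for all $z\perp u_1$ with $z\cdot x\neq0$, and hence for all $z\perp u_1$. Every vector orthogonal to $x$ is thus an eigenvector of $W$, which means that
\[
\G(xx^\top)=g(x)\,xx^\top+\tilde g(x)\,I
\]
for some scalars $g(x)$ and $\tilde g(x)$.

Both $g(x)\,x_1x_2=W_{12}$ and $g(x)(x_1^2-x_2^2)=W_{11}-W_{22}$ are quadratic forms in $x$. Since $x_1x_2$ and $x_1^2-x_2^2$ are coprime, $g$ equals a constant $g_1$ on a dense set. So the self-adjoint operator $\G-g_1\operatorname{Id}$ has range in $\R I$, and it has the form $U\mapsto g_2(\tr U)I$. Finally, $\Sigma=\G^{-1}A$ is a multiple of $I$ by Step~3. The edge is isotropic. \qed

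\end{document}
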